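# A Short Convergence Proof for the Memoryless Modified Symmetric Rank-One Method on Uniformly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract: Problem statement:** Modarres, Hassan and Leong showed that their scaled memoryless modified Symmetric Rank-One (SR1) method, with Wolfe line searches, converges globally and R-linearly. Their hypothesis is that the Hessian is bounded and uniformly positive definite on a convex set containing the initial level set. Their proof depends on the theory of optimally conditioned updates and on eigenvalue, trace and determinant estimates. **Approach:** Expanding one squared norm shows that the update is a linear combination of the identity and a Householder reflection. The search direction therefore deviates from steepest descent by at most the angle between the two vectors in the modified secant equation. Taylor's formula bounds that angle. **Results:** Both convergence statements follow from one self-contained argument under the same hypothesis, with an explicit rate that does not depend on the dimension. **Conclusion:** The convergence of the method can be proved without spectral estimates and without the optimality of its scaling factor.

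**Key words:** Symmetric rank-one update, memoryless quasi-Newton method, modified secant equation, Householder reflection, R-linear convergence

## INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable, with gradient $g$ and Hessian $G$. This study concerns a line search method for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

Norms are Euclidean. For iterates $x_k$ we write

$$g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k .$$

A Quasi-Newton (QN) method searches along $p_k=-H_kg_k$, where $H_k$ models the inverse Hessian. The memoryless methods, which go back to Perry [8] and Shanno [11], build $H_k$ from the latest step alone.

For the SR1 formula, positive definiteness can be secured by scaling, as shown by Osborne and Sun [7] and Wolkowicz [14]. Modarres *et al.* [5] combined this scaling with the modified QN equation of Wei *et al.* [12] and called the resulting algorithm MMSR1. Their main result is its global and R-linear convergence for uniformly convex $f$ (Theorems 2 and 3 of [5]). The proof takes both the positive definiteness and the eigenvalues of the update from [14]. Related memoryless SR1 methods have been analysed by Leong and Hassan [4], Nakayama *et al.* [6] and Becker *et al.* [2].

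We prove the main result of [5] using only elementary vector algebra and calculus. The set of steps allowed by the Wolfe conditions does not depend on the length of $p_k$, so only its direction has to be controlled. A reflection contained in the update gives this control directly.

## MATERIALS AND METHODS

**Modified QN equation:** The equation of Wei *et al.* [12] is $H_{k+1}\tilde y_k=s_k$, where

$$\tilde y_k=y_k+\frac{\phi_k}{\|s_k\|^2}\,s_k,\qquad \phi_k=2[f(x_k)-f(x_{k+1})]+(g_{k+1}+g_k)^Ts_k. \tag{2}$$

Thus $\tilde y_k$ and $y_k$ have the same component orthogonal to $s_k$, and

$$s_k^T\tilde y_k=2\,[f(x_k)-f(x_{k+1})+g_{k+1}^Ts_k]. \tag{3}$$

The right side of (3) is the curvature estimate used earlier by Yuan [15].

**Scaling factor:** Let $s,z\in\mathbb R^n$ satisfy $s^Tz>0$, and let $\theta\in[0,\pi/2)$ be the angle between them. Put

$$a=\frac{s^Ts}{s^Tz},\qquad \rho=\Big(a^2-\frac{s^Ts}{z^Tz}\Big)^{1/2}=a\sin\theta,\qquad \lambda=a-\rho,\qquad v=s-\lambda z .$$

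Here $a$ is a step length of Barzilai and Borwein [1]. The SR1 update of $\lambda I$ is

$$H=H(s,z)=\lambda I+\frac{vv^T}{v^Tz}. \tag{4}$$

If $v=0$, then $\lambda I$ already maps $z$ to $s$ and, as usual, the rank-one term is omitted. For $(s,z)=(s_k,\tilde y_k)$, the number $\lambda$ and the matrix $H$ are those of Eq. 12 and 13 in [5].

**Theorem 1:** If $s^Tz>0$, then $H$ is well defined and $H=aI-\rho R$ with $R$ orthogonal. For every $u\ne0$,

$$u^THu\ \ge\ \cos\theta\,\|u\|\,\|Hu\|\ >\ 0. \tag{5}$$

**Proof:** Since $v-\rho z=s-az$ and $a\,s^Tz=\|s\|^2$,

$$\|v-\rho z\|^2=a^2\|z\|^2-\|s\|^2=\rho^2\|z\|^2,\qquad\text{that is,}\qquad v^Tv=2\rho\,v^Tz. \tag{6}$$

If $v\neq0$, this gives $v^Tz>0$ and turns (4) into $H=aI-\rho R$, where $R=I-2vv^T/v^Tv$ is a reflection. If $v=0$, then $s$ and $z$ are parallel, so $\rho=0$ and we take $R=I$.

In both cases $\|Hu-au\|=a\sin\theta\,\|u\|$. Squaring gives

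$$2a\,u^THu=\|Hu\|^2+a^2\cos^2\theta\,\|u\|^2\ \ge\ 2a\cos\theta\,\|u\|\,\|Hu\|.$$

The middle expression is positive, so $Hu\ne0$ and (5) follows. ∎

**Remark 1:** The convergence proof uses only Theorem 1. For completeness we also recover the optimality property, due to Wolkowicz [14], that motivated the scaling in [5]. For a symmetric positive definite matrix $A$, let $\sigma(A)=\lambda_{\max}(A)/\det(A)^{1/n}$.

**Corollary 1:** If $s^Tz>0$, then $H$ is the unique minimizer of $\sigma(M^{-1})$ among symmetric positive definite matrices $M$ with $Mz=s$.

**Proof:** Let $m\le m'$ be the extreme eigenvalues of such an $M$. As in the usual proof of Kantorovich's inequality, $z^T(M-mI)(M-m'I)z\le0$ gives

$$(m+m')\,s^Tz\ \ge\ \|s\|^2+mm'\|z\|^2\ \ge\ 2\sqrt{mm'}\,\|s\|\,\|z\|. \tag{7}$$

Hence $\sin\theta\le(m'-m)/(m'+m)$, and

$$\sigma(M^{-1})^n=\frac{\det M}{m^n}\ \ge\ \frac{m'}{m}\ \ge\ \frac{a+\rho}{a-\rho}. \tag{8}$$

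By (4) and Theorem 1, $H$ is feasible and has eigenvalues $a-\rho$ ($n-1$ times) and $a+\rho$. It therefore attains this bound.

Any minimizer $M$ gives equality throughout (8), and hence throughout (7). So $M-mI$ has rank at most one and $mm'=a^2-\rho^2$, which with (8) yields $m=\lambda$ and $m'=a+\rho$. The symmetric matrix $M-\lambda I$ maps $z$ to $v$. If $v\ne0$, it must equal $vv^T/v^Tz$. If $v=0$, then $\rho=0$, so $m=m'$ and $M=\lambda I$. ∎

**Description of algorithm:** The MMSR1 algorithm of [5] takes a point $x_0$, a tolerance $\epsilon\ge0$ and constants $0<\delta_1<\delta_2<1$. The further restriction $\delta_1<1/2$ made there is not needed. For $k=0,1,\dots$:

- Stop if $\|g_k\|\le\epsilon$.
- Take $p_0=-g_0$, and $p_k=-H(s_{k-1},\tilde y_{k-1})\,g_k$ for $k\ge1$.
- Take $x_{k+1}=x_k+\beta_kp_k$, with any $\beta_k>0$ for which the Wolfe conditions hold:

$$f(x_{k+1})\le f(x_k)+\delta_1\,g_k^Ts_k, \tag{9}$$

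$$g_{k+1}^Ts_k\ge\delta_2\,g_k^Ts_k. \tag{10}$$

**Remark 2:** Such a step exists whenever $g_k^Tp_k<0$ and $f$ is bounded below. Indeed, the function $\beta\mapsto f(x_k+\beta p_k)-\delta_1\beta g_k^Tp_k$ has negative slope at $0$ and tends to $+\infty$ with $\beta$. Any global minimizer of it on $[0,\infty)$ is positive and satisfies (9) and (10).

## RESULTS

**Convergence result:** We use the hypotheses of [5].

**Assumptions:**

(i) A convex set $D$ contains $\Omega=\{x: f(x)\le f(x_0)\}$.

(ii) There are constants $0<L_1\le L_2$ with $L_1\|u\|^2\le u^TG(x)u\le L_2\|u\|^2$ for all $x\in D$ and $u\in\mathbb R^n$.

**Remark 3:** In [5] the positivity of $L_1$ is implicit, and the inequality defining $\Omega$ is printed in reverse. The reversal is a misprint. It would admit $f(x)=x+x^2+\min(x,0)^3$ with $x_0=0$ and $D=[0,\infty)$, and this function has no stationary point.

The following theorem contains Theorems 2 and 3 of [5].

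**Theorem 2:** Let the Assumptions hold, and put

$$\kappa=\frac{L_2}{L_1},\qquad t=1-\frac{2\delta_1(1-\delta_2)}{\kappa(1+\kappa^2)}\in(0,1).$$

Then $f$ has a unique global minimizer $x^*$, the MMSR1 algorithm is well defined, and all its iterates satisfy

$$\tfrac12L_1\|x_k-x^*\|^2\ \le\ f(x_k)-f(x^*)\ \le\ t^k\,[f(x_0)-f(x^*)]. \tag{11}$$

In particular, for $\epsilon=0$ the algorithm either stops at $x^*$ or converges to $x^*$ R-linearly.

**Proof:** *The minimizer.* For $x,w\in D$, Taylor's formula and (ii) give

$$f(w)-f(x)-g(x)^T(w-x)\ge\tfrac12L_1\|w-x\|^2,\qquad \|g(w)-g(x)\|\le L_2\|w-x\|. \tag{12}$$

The first inequality with $x=x_0$ shows that the closed set $\Omega$ is bounded. So $f$ has a global minimizer $x^*\in\Omega$, and $g(x^*)=0$. Using the same inequality with $x^*$ as each endpoint in turn, and completing the square, we get

$$\tfrac12L_1\|x-x^*\|^2\le f(x)-f(x^*)\le\frac{\|g(x)\|^2}{2L_1}\qquad(x\in\Omega). \tag{13}$$

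Thus $x^*$ is the only stationary point in $\Omega$.

*The angle.* Let $c=(1+\kappa^2)^{-1/2}$. We show by induction that $x_k\in\Omega$ and that, unless the algorithm stops at $x_k$, the direction $p_k$ is defined and

$$-g_k^Tp_k\ge c\,\|g_k\|\,\|p_k\|>0. \tag{14}$$

This is clear for $k=0$. Suppose that $x_k\in\Omega$ and (14) holds. A Wolfe step exists by Remark 2, and every such step has $s_k\ne0$ and $x_{k+1}\in\Omega$.

By (3) and (12), $s_k^T\tilde y_k\ge L_1\|s_k\|^2$. So the component of $\tilde y_k$ along $s_k$ is at least $L_1\|s_k\|$. Its component orthogonal to $s_k$ is that of $y_k$, which has length at most $L_2\|s_k\|$. The angle between $s_k$ and $\tilde y_k$ is therefore acute with tangent at most $\kappa$, so its cosine is at least $c$. Theorem 1 with $u=g_{k+1}$ completes the induction.

*The decrease.* By (12), (10) and (14),

$$L_2\|s_k\|^2\ \ge\ y_k^Ts_k\ \ge\ -(1-\delta_2)\,g_k^Ts_k\ \ge\ (1-\delta_2)\,c\,\|g_k\|\,\|s_k\|.$$

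Combining this lower bound on $\|s_k\|$ with (9), (14) and (13) gives

$$f(x_k)-f(x_{k+1})\ \ge\ \delta_1c\,\|g_k\|\,\|s_k\|\ \ge\ \frac{\delta_1(1-\delta_2)c^2}{L_2}\|g_k\|^2\ \ge\ (1-t)\,[f(x_k)-f(x^*)].$$

Hence $f(x_{k+1})-f(x^*)\le t\,[f(x_k)-f(x^*)]$. Iterating and using (13) proves (11). ∎

## DISCUSSION

The proof in [5] obtains positive definiteness from an optimality theorem in [14] and takes the two eigenvalues of the update from the same source. It bounds these eigenvalues through two quotients involving $\tilde y_k$, whose boundedness is asserted. It then passes through the trace and determinant to an angle condition, and cites Powell [10] for the decrease in $f$. Global convergence has a separate proof.

Here the one identity (6) shows that the SR1 denominator is nonzero whenever it is used, that the update is positive definite, and that the angle inequality (5) holds. No uniform bound on $\lambda$, $H$, $H^{-1}$ or $\|\tilde y_k\|/\|s_k\|$ is required, and no outside result on QN updates or line searches is invoked.

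The analysis of Becker *et al.* [2] also works with uniform bounds on the matrices. It treats a different algorithm, in which the identity is scaled by a fixed fraction $\gamma<1$ of a Barzilai-Borwein step. For MMSR1,

$$\lambda=\frac{1}{1+\sin\theta}\cdot\frac{s^Tz}{z^Tz},$$

so the fraction can approach $1$ and $v^Tz/s^Tz$ can approach $0$. Identity (6) cancels this small denominator exactly, so it never has to be estimated.

Several ingredients are classical. The reflection that exchanges two vectors of equal length, here $\rho z$ and $az-s$, is Householder's [3]. The last part of the proof of Theorem 2 is the line search argument of Wolfe [13] and Zoutendijk [16], combined with Polyak's [9] gradient inequality. The closest earlier work to Theorem 1 is that of Wolkowicz [14], whose eigenvalue formulas also imply (5) through Kantorovich's inequality. The contribution of this study is the direct route from the reflection to the secant angle, and from that angle to the rate.

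## CONCLUSION

The MMSR1 matrix turns no vector through more than the angle between $s_k$ and $\tilde y_k$. Under Assumptions (i) and (ii), the tangent of that angle is at most $L_2/L_1$. These two facts give global and R-linear convergence for every choice of Wolfe steps, at a rate that depends only on $L_2/L_1$, $\delta_1$ and $\delta_2$.
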